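# Minimax limits of block-diagonal precision matrix regularization for ultrahigh dimensional Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-diagonal regularization supposes that only an unknown sub-group of at most $m$ out of $p$ variables is correlated, and that the off-diagonal entries of each covariance column have $\ell_q$ sum at most $R$, where $0\le q<1$. We determine the best accuracy that this structure allows. For $n$ Gaussian observations with bounded covariance eigenvalues, $2\le m\le\sqrt p$, $\log p\le n$ and $R\ge1$, the minimax spectral-norm rate for the precision matrix is the smallest of $1$, $\sqrt{m\log p/n}$ and

$$\max\left\{R^{\frac1{2-q}}\Big(\frac{\log p}{n}\Big)^{\frac{1-q}{2-q}},\ \ R\Big[\frac1n\log\Big(e+\frac{m\log p}{R^2n^q}\Big)\Big]^{\frac{1-q}2}\right\}.$$

This rate can be polynomially faster than that of thresholding and, at the same time, polynomially slower than the rate for a known sub-group. When the displayed quantity is the smallest of the three, we also find the minimax rate for the covariance matrix in every $\ell_w$ operator norm. Its exponent has an elbow at $w=2-q$, and in the 1-norm the block structure gains nothing. The optimal estimator needs the parameters of the class, and no efficient algorithm for it is claimed.

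*Keywords:* Precision matrix estimation, block-diagonal structure, minimax lower bound, operator norm, ultrahigh dimensionality.

## 1. Introduction

The precision matrix $\mathbf\Theta=\mathbf\Sigma^{-1}$ underlies Gaussian graphical models and discriminant analysis. When the dimension $p$ far exceeds the sample size $n$, it can be estimated only under structural constraints. Yang et al. (2023) proposed the block-diagonal (BD) regularization, which keeps the covariances inside one small sub-group $\mathcal M$ and discards all others. They start from an adaptive thresholding estimator (Cai and Liu, 2011), whose 1-norm error is $O_P\{(\log p/n)^{(1-q)/2}\}$ under $\ell_q$ sparsity, and select $\mathcal M$ by screening its columns. Their spectral-norm bound for the final estimator applies once $\mathcal M$ has been found. This leaves open how accurate any estimator can be when $\mathcal M$ has to be learned from the data.

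Each of the two constraints is well understood separately. Under column sparsity alone, thresholding (Bickel and Levina, 2008) has error $R(\log p/n)^{(1-q)/2}$. Cai and Zhou (2012) proved that, under growth conditions on $p$ and $R$, this is the minimax rate in every $\ell_w$ operator norm. For bounded spikes supported on a hidden block of size $m$, Cai et al. (2015) obtained the spectral rate $\sqrt{m\log(ep/m)/n}$. Related combined structures have been studied under other losses: see Li et al. (2022) for doubly sparse means under Frobenius loss, and Devijver and Gallopin (2018) for block-diagonal covariances under Hellinger loss. Levina and Vershynin (2012) treat operator-norm estimation on a pattern of entries fixed in advance.

One might expect the BD class to have the smaller of these two known rates. We show that it can have a much faster one. Consider Gaussian data with bounded eigenvalues, $2\le m\le\sqrt p$ and at most $s$ nonzero covariances per column. The usual squared spectral error $s^2\log p/n$ is replaced by

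$$\frac1n\Big\{s\log p+s^2\log\Big(e+\frac{m\log p}{s^2}\Big)\Big\},\tag{1}$$

and (1) is optimal whenever it is below $\min\{1,m\log p/n\}$. For $\ell_q$ sparsity, the exponent of $\log p/n$ improves from $(1-q)/2$ to $(1-q)/(2-q)$. Besides, unlike in the class of Cai and Zhou (2012), different operator norms have different rates.

Our proofs use several earlier ideas. The lower bound modifies the degree-capped bipartite prior of Cai and Zhou (2012) by hiding one side of the graph. The term $s\log p$ in (1) is already forced by a flat spike of the kind used by Cai et al. (2015); what is new about it is the matching upper bound. Thresholds below the universal level were used by Deshpande and Montanari (2016) and Collier et al. (2017), and nested logarithms like that in (1) occur in the testing rates of Liu et al. (2021) and Knight and Chhor (2026). Bounding a spectral radius by orienting a graph follows Hayes (2006). The dyadic decomposition of test vectors is in the spirit of Friedman et al. (1989) and Bilu and Linial (2006).

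Section 2 defines the estimator and states the theorems. Section 3 applies them in the scaling considered by Yang et al. (2023), and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methodology

For $1\le w\le\infty$, let $w'$ be the conjugate exponent and $\|\mathbf B\|_w=\max_{\|x\|_w=1}\|\mathbf Bx\|_w$. We write $\|\mathbf B\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $|\mathbf B|$ for the entrywise absolute value, and $\sigma_j(\mathbf B)$ for the $j$th largest eigenvalue. A set $J$ has $\#J$ elements and indicator vector $1_J$. Soft thresholding is $T_t(z)=\operatorname{sign}(z)(|z|-t)_+$. We put $L=\log p$ and $0^0=0$.

### 2.1. The Block-diagonal Class

Fix $\varepsilon_0\in(0,1/2]$ and $q\in[0,1)$. Let $\mathcal U$ consist of the symmetric $p\times p$ matrices with

$$\varepsilon_0\le\sigma_p(\mathbf\Sigma)\le\sigma_1(\mathbf\Sigma)\le\varepsilon_0^{-1},\qquad \max_j\sum_{i\ne j}|\Sigma_{ij}|^q\le R.$$

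Let $\mathcal B_{\mathcal M}(\mathbf\Sigma)$ keep the diagonal and the $\mathcal M\times\mathcal M$ block of $\mathbf\Sigma$ and set the other entries to zero. The departure from BD structure and the BD class are

$$\delta(\mathbf\Sigma)=\min_{\#\mathcal M\le m}\|\mathbf\Sigma-\mathcal B_{\mathcal M}(\mathbf\Sigma)\|_1,\qquad \mathcal C=\{\mathbf\Sigma\in\mathcal U:\delta(\mathbf\Sigma)=0\}.$$

To express the rates, set

$$s=Rn^{q/2},\qquad \ell=\log(e+mL/s^2),\qquad \ell_1=\log(e+m/L),\qquad \bar w=\min\{w,w',2-q\},$$

$$\alpha_w=R^{1/\bar w}\Big(\frac Ln\Big)^{\frac{\bar w-q}{2\bar w}},\qquad \beta=R\Big(\frac\ell n\Big)^{\frac{1-q}2},\qquad \phi_w=\max\{\alpha_w,\beta\}.\tag{2}$$

### 2.2. Estimation without Screening

Let $\mathbf S=n^{-1}\sum_{i=1}^n\mathbf X_i\mathbf X_i^\top$. Algorithm 1 returns the matrix closest to BD form among those that agree with $\mathbf S$ on all small sub-groups. The constants $A_0$ and $A\ge1$ depend only on $\varepsilon_0$ and are fixed in Lemma 1.

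**Algorithm 1** (Sub-group Consistent Estimation)

*Require:* $\mathbf S$ and the parameters $m,q,R,\varepsilon_0$.

*Ensure:* Let $\mathcal F$ be the set of $\mathbf\Gamma\in\mathcal U$ that meet three conditions.

**(C1)** $\max_i|S_{ii}-\Gamma_{ii}|\le A\sqrt{L/n}$.

**(C2)** For every symmetric $\mathbf B$ with zero diagonal, $v\le2m$ nonzero rows and $h$ nonzero entries above the diagonal,

$$|\langle\mathbf B,\mathbf S-\mathbf\Gamma\rangle|\le A\big(\|\mathbf B\|_F\sqrt{r/n}+\|\mathbf B\|_2\,r/n\big),\qquad r=vL+h\ell_1.$$

**(C3)** For all integers $1\le u\le v\le 2m$ such that $\lambda:=\ell+\log(v/u)\le\log(s/L)$, and all $x,y\in[-1,1]^p$ with at most $u$ and $v$ nonzero entries respectively,

$$\Big|\sum_{i\ne j}x_iy_j\{T_t(S_{ij})-\Gamma_{ij}\}\Big|\le AuR(\lambda/n)^{(1-q)/2},\qquad t=A_0\sqrt{\lambda/n}.$$

Return a minimizer $\hat{\mathbf\Sigma}$ of $\delta$ over the compact set $\mathcal F$, or $\mathbf I$ if $\mathcal F$ is empty.

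The gain comes from (C2), which charges $\log p$ once per variable, whereas universal thresholding charges it once per entry. As a result, the large errors cannot be dense on any sub-group, and this limits their operator norm. Condition (C3) sharpens the logarithm paid by the small errors from $\ell_1$ to $\ell$.

### 2.3. Minimax Properties

**Assumption 1 (Gaussian Sample)** The vectors $\mathbf X_1,\dots,\mathbf X_n$ are independent $N(0,\mathbf\Sigma)$.

**Assumption 2 (Small Sub-group)** $p\ge16$, $L\le n$, $2\le m\le\sqrt p$ and $R\ge(L/n)^{q/2}$.

**Assumption 3 (Sparse Block)** $\phi_2\le\min\{1,\sqrt{mL/n}\}$.

An unknown mean costs only one observation, since the upper bounds depend only on the law of $\mathbf S$. The last part of Assumption 2 holds for every $R\ge1$. Assumption 3 describes the regime in which sparsity inside the block is useful. It is not needed in Theorem 3.

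**Theorem 1 (Upper Bound in Every Operator Norm)** *Let Assumptions 1–3 hold and $\mathbf\Sigma\in\mathcal U$. With probability at least $1-p^{-2}$, for all $w\in[1,\infty]$,*

$$\max_{\#J\le2m}\|(\hat{\mathbf\Sigma}-\mathbf\Sigma)_{JJ}\|_w\le C_w\phi_w,\qquad \|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_w\le C_w\phi_w+2\delta(\mathbf\Sigma),$$

*where $C_w$ depends only on $w$ and $\varepsilon_0$.*

The first bound needs no block structure and remains valid for a sub-group chosen by any screening rule. The second covers approximately BD matrices without knowledge of $\delta(\mathbf\Sigma)$.

**Theorem 2 (Matching Lower Bound)** *Let Assumptions 1–3 hold. For every $w\in[1,\infty]$ and every estimator $\tilde{\mathbf\Sigma}$,*

$$\sup_{\mathbf\Sigma\in\mathcal C}\Pr\big(\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_w\ge\phi_w/600\big)\ge1-2p^{-1/8}.$$

Since $\phi_1=R(L/n)^{(1-q)/2}$, the 1-norm rate in Theorem 1 of Yang et al. (2023) cannot be improved by using the block. As $w$ grows from $1$, the term $\alpha_w$ decreases until $w=2-q$. It then stays constant up to the conjugate exponent of $2-q$.

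**Theorem 3 (Minimax Rate for the Precision Matrix)** *Let Assumptions 1 and 2 hold and put $\phi=\min\{1,\sqrt{mL/n},\phi_2\}$. There are $c,C>0$ depending only on $\varepsilon_0$, and an estimator $\hat{\mathbf\Theta}$, such that*

$$\sup_{\mathbf\Sigma\in\mathcal C}\Pr(\|\hat{\mathbf\Theta}-\mathbf\Theta\|_2>C\phi)\le p^{-2},\qquad \inf_{\tilde{\mathbf\Theta}}\sup_{\mathbf\Sigma\in\mathcal C}\Pr(\|\tilde{\mathbf\Theta}-\mathbf\Theta\|_2\ge c\phi)\ge1-2p^{-1/8}.$$

*The same holds for the estimation of $\mathbf\Sigma$.*

We use the term "minimax rate" in the sense of these two inequalities. Taking $q=0$ and $R=s$ gives (1).

## 3. Application to the Ultrahigh Dimensional Scaling

Yang et al. (2023) take $R$ bounded, allow $\log p=o(n^{1/3})$, and suggest retaining $\lfloor4n/\log p\rfloor$ variables.

**Corollary 1** *Let Assumption 1 hold. Fix $q\in(0,1)$, $R\ge2$ and $\nu\in(0,1/3)$. Let $n\to\infty$ with $\log p\asymp n^\nu$ and $m=\lfloor4n/\log p\rfloor$.*

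*(a) The minimax spectral rate for $\mathbf\Theta$ over $\mathcal C$ is*

$$(\log p/n)^{(1-q)/(2-q)}+(\log n/n)^{(1-q)/2}.$$

*(b) The rate is the same over the subclass in which $\sum_{i\ne j}|\Sigma_{ij}|^q\ge1/34$ for every $j\in\mathcal M$.*

*(c) Suppose that $\tilde{\mathbf\Sigma}$ has the diagonal of $\mathbf S$ and that $|\tilde\Sigma_{ij}|\le|S_{ij}|\,\mathbf 1(|S_{ij}|>2\sqrt{S_{ii}S_{jj}L/n})$ for $i\neq j$. Then, along a sequence of matrices in $\mathcal C$,*

$$\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_2\ge\{1-o_P(1)\}R(\log p/n)^{(1-q)/2}.$$

Part (c) covers soft, hard and SCAD thresholding at this level, followed by BD regularization on any selected sub-group. All of these are polynomially suboptimal.

If $\mathcal M$ were known, thresholding inside the block (Bickel and Levina, 2008) would give error $O_P\{(\log n/n)^{(1-q)/2}+\sqrt{L/n}\}$. Part (a) therefore shows that not knowing $\mathcal M$ costs a power of $n$ once $\nu>q/2$. For $q=1/2$ and $\log p\asymp n^{0.3}$, the spectral errors are as follows.

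| Setting | Spectral error |
|---|---|
| Thresholding as in (c) | at least of order $n^{-7/40}$ in the worst case |
| Minimax, $\mathcal M$ unknown | of order $n^{-7/30}$ |
| $\mathcal M$ known | at most of order $(\log n/n)^{1/4}$ |

By part (b), this cost persists under the $\ell_q$ separation displayed in Theorem 2 of Yang et al. (2023). That separation condition alone therefore does not make $\mathcal M$ uniformly recoverable.

## 4. Discussion

The value of the BD structure depends on the loss. Under Assumption 3 it leaves the 1-norm rate unchanged, while in the spectral norm it can improve the rate by a power of $n$. Theorem 3 gives the exact extent of that improvement.

The results have three main restrictions. First, the upper bounds are proved for Gaussian data, although the lower bounds apply to any larger family. Second, for $w\ne2$ we have not determined the rate when Assumption 3 fails. Third, Algorithm 1 needs the class parameters and has exponentially many constraints, so it does not share the speed of the original method. We do not know whether a polynomial-time estimator can attain the exponent $(1-q)/(2-q)$.

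## Appendix

Below, $C$ denotes constants depending only on $\varepsilon_0$. We write $\mathbf W=\mathbf S-\mathbf\Sigma$, and $[Y]_r=(\mathrm E|Y|^r)^{1/r}$ for a random variable $Y$. Put $d_0=R(n/L)^{q/2}$. Assumption 2 and the inequality $e+\sqrt p\log p\le p$ give

$$d_0\ge1,\qquad s\ge1,\qquad 1\le\ell,\ell_1\le L,\qquad \alpha_w=\sqrt{L/n}\;d_0^{1/\bar w}\ge\alpha_2\ge\sqrt{L/n}.\tag{3}$$

Under Assumption 3 we also have

$$s^2\le n\beta^2\le\min\{n,mL\}.\tag{4}$$

### A.1. Feasibility of the true matrix

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for symmetric $\mathbf B$ and $z>0$,

$$\Pr\big\{|\langle\mathbf B,\mathbf W\rangle|>C(\|\mathbf B\|_F\sqrt{z/n}+\|\mathbf B\|_2\,z/n)\big\}\le2e^{-z}.\tag{5}$$

For a locally Lipschitz, integrable function $F$ of a standard Gaussian vector and $r\ge2$, we have $[F-\mathrm EF]_r\le C\sqrt r\,[\|\nabla F\|_2]_r$ (Pisier, 1986, Theorem 2.2).

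To apply this to functions of $\mathbf S$, write $\mathbf S_{JJ}=\mathbf\Sigma_{JJ}^{1/2}\mathbf Z^\top\mathbf Z\mathbf\Sigma_{JJ}^{1/2}/n$, where $\mathbf Z$ is an $n\times\#J$ standard Gaussian matrix. This map of $\mathbf Z$ has local Lipschitz constant at most $C\|\mathbf Z\|_2/n$ in the Frobenius norm. Moreover, $\Pr(\|\mathbf Z\|_2>\sqrt n+\sqrt{\#J}+z)\le e^{-z^2/2}$ (Davidson and Szarek, 2001).

Now let $f$ be Lipschitz, with local Lipschitz constant at most $g(\mathbf S_{JJ})$ at $\mathbf S_{JJ}$. These facts and the Cauchy–Schwarz inequality give

$$[f(\mathbf S_{JJ})-\mathrm Ef(\mathbf S_{JJ})]_r\le C\sqrt{\frac rn\Big(1+\frac rn\Big)}\;[g(\mathbf S_{JJ})]_{2r},\qquad r\ge\max\{2,\#J\}.\tag{6}$$

**Lemma 1** *There are $A_0,A$ depending only on $\varepsilon_0$ such that, under Assumptions 1–3, $\Pr(\mathbf\Sigma\in\mathcal F)\ge1-p^{-2}$ for every $\mathbf\Sigma\in\mathcal U$.*

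*Proof.* **Condition (C1).** By (5) with $z=4L$, it fails with probability at most $2p^{-3}$.

**Condition (C2).** Fix a set of $v\in[2,2m]$ vertices and a graph on it with $h$ edges. The symmetric matrices supported on these edges form an $h$-dimensional space. Give it the norm $\|\mathbf B\|_F\sqrt{r/n}+\|\mathbf B\|_2r/n$. The unit sphere has a $1/2$-net with at most $5^h$ points, and the norm of a linear functional is at most twice its maximum absolute value on the net.

Apply (5) with $z=6r$ on the net. For large $A$, the inequality in (C2) fails on this space with probability at most

$$2\cdot5^he^{-6r}\le2p^{-6v}e^{-h\ell_1}.$$

The sum of $e^{-h\ell_1}$ over all graphs on these vertices is

$$(1+e^{-\ell_1})^{v(v-1)/2}\le\exp(vm\cdot L/m)=p^v.$$

There are at most $p^v$ vertex sets, so (C2) fails with probability at most $2\sum_{v\ge2}p^{-4v}\le p^{-3}$.

**Condition (C3).** By bilinearity it suffices to treat $x,y\in\{0,\pm1\}^p$. Fix admissible $u,v,x,y$, and put

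$$I=\{(i,j):i\ne j,\ x_iy_j\ne0\},\qquad F=\sum_{(i,j)\in I}x_iy_jT_t(S_{ij}).$$

We first bound the bias. Regressing variable $j$ on variable $i$ gives $S_{ij}=(\Sigma_{ij}/\Sigma_{ii})S_{ii}+\eta$, where $\eta$ has a symmetric law. The function $c_t(z)=z-T_t(z)$ is odd, 1-Lipschitz and bounded by $t$. Thus $\mathrm Ec_t(\eta)=0$ and

$$|\mathrm ET_t(S_{ij})-\Sigma_{ij}|=|\mathrm Ec_t(S_{ij})|\le\min\{t,|\Sigma_{ij}|\}\le t^{1-q}|\Sigma_{ij}|^q.$$

Summing over at most $u$ rows,

$$\Big|\mathrm EF-\sum_{(i,j)\in I}x_iy_j\Sigma_{ij}\Big|\le uRt^{1-q}.\tag{7}$$

For the fluctuation, take $r=8vL$ and $\omega^2=e^\ell vL=e^\lambda uL$. The restriction $e^\lambda\le s/L$ gives $\omega^2\le us$. By (4), $1+2r/n\le32e^\ell$. Hence the prefactor in (6), at order $r$ or $2r$, is at most $C\omega/\sqrt n$.

Since $1\le\lambda\le\log s\le n$, (5) lets us fix $A_0\ge4$ so that $\Pr(|W_{ij}|>t/4)\le2e^{-4\lambda}$. It also gives $\mathrm EW_{ij}^4\le C/n^2$. Consider

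$$Y=\Big\{\sum_{(i,j)\in I}(|W_{ij}|-t/4)_+^2\Big\}^{1/2}.$$

By Cauchy–Schwarz, $\mathrm EY^2\le Cuve^{-2\lambda}/n$. Since $Y$ is a 1-Lipschitz function of $\mathbf S$, (6) gives

$$\sqrt n\,[Y]_{2r}\le C(\sqrt{uv}\,e^{-\lambda}+\omega).$$

The local Lipschitz constant of $F$ is at most $\sqrt N$, where $N$ counts the pairs in $I$ with $|S_{ij}|\ge t$. At most $uR(t/2)^{-q}\le us$ pairs in $I$ have $|\Sigma_{ij}|\ge t/2$. Every other pair counted by $N$ contributes at least $t^2/16\ge1/n$ to $Y^2$. Hence $N\le us+nY^2$, and (6) yields

$$[F-\mathrm EF]_r\le\frac{C\omega}{\sqrt n}\big(\sqrt{us}+\sqrt{uv}\,e^{-\lambda}\big)\le\frac{Cus}{\sqrt n}.$$

The last step uses $\omega^2\le us$ and

$$\omega^2uve^{-2\lambda}=u^2vLe^{-\lambda}\le2u^2mLe^{-\ell}\le2u^2s^2.$$

By Markov's inequality, $|F-\mathrm EF|\le Cus/\sqrt n\le CuR(\lambda/n)^{(1-q)/2}$ outside an event of probability $e^{-r}=p^{-8v}$. For each $v$ there are at most $v(2p+1)^{2v}\le p^{5v}$ choices of $(u,x,y)$. Together with (7), this shows that for large $A$ condition (C3) fails with probability at most $2p^{-3}$.

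The three failure probabilities sum to at most $5p^{-3}\le p^{-2}$. ∎

### A.2. Proof of Theorem 1

The following deterministic lemma is the source of the exponent $2-q$.

**Lemma 2** *Let Assumption 2 hold and $H\ge1$. Suppose that $\mathbf B$ is symmetric with zero diagonal, that $\max_j\sum_i|B_{ij}|^q\le2R$, and that $\|\mathbf B_{VV}\|_F^2\le(HL/n)\#V$ for every set $V$. Then $\||\mathbf B|\|_w\le4\sqrt H\alpha_w$ for all $w\in[1,\infty]$.*

*Proof.* Let $\theta=\sqrt{HL/n}$. Every nonempty $V$ contains an index $i$ with $\sum_{j\in V}B_{ij}^2\le\theta^2$. Remove such indices one at a time, and assign to each its entries towards the indices that remain. This gives $|\mathbf B|=\mathbf P+\mathbf P^\top$, where $\mathbf P$ is nonnegative and each of its rows has Euclidean norm at most $\theta$.

For $1\le z\le2-q$, Hölder's inequality over the nonzero entries of row $i$ gives

$$|(\mathbf Px)_i|^z\le\Big(\sum_jP_{ij}^2\Big)^{z-1}\sum_jP_{ij}^{2-z}|x_j|^z\le\theta^{z-q}\sum_jP_{ij}^q|x_j|^z.\tag{8}$$

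Summing over $i$ gives $\|\mathbf P\|_z\le g(z):=\theta(2R\theta^{-q})^{1/z}$. Taking $z=2-q$ and $\|x\|_\infty\le1$ in (8) also gives $\|\mathbf P\|_\infty\le g(2-q)$. By Riesz–Thorin interpolation, $\|\mathbf P\|_z\le g(2-q)$ for all $z\ge2-q$.

Finally, $\||\mathbf B|\|_w\le\|\mathbf P\|_w+\|\mathbf P\|_{w'}$, and (3) gives $g(z)\le2\sqrt H\alpha_w$ whenever $z\ge\bar w$. ∎

*Proof of Theorem 1.* Work on the event $\mathbf\Sigma\in\mathcal F$. Fix $J$ with $\#J\le2m$. Let $\mathbf D$ be the off-diagonal part of $(\hat{\mathbf\Sigma}-\mathbf\Sigma)_{JJ}$, padded with zeros. Its columns have $\ell_q$ sums at most $2R$, and its entries are bounded by $2/\varepsilon_0$. By (C1), the diagonal of $\hat{\mathbf\Sigma}-\mathbf\Sigma$ has every operator norm at most $2A\sqrt{L/n}\le2A\alpha_w$.

**Step 1: large errors.** Choose a constant $b$ so large that $H=8A(A+b)$ satisfies $4\sqrt H+2/\varepsilon_0\le b$. Put $t_*=\sqrt{H\ell_1/n}$. Write $\mathbf D=\mathbf D^{\rm big}+\mathbf D^{\rm small}$, where $\mathbf D^{\rm big}$ keeps the entries exceeding $t_*$ in absolute value. Call a symmetric matrix a *piece* if it is obtained by setting some entries of $\mathbf D^{\rm big}$ to zero.

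Let $\mathbf B$ be a piece with $\|\mathbf B\|_2\le b$ and $v$ nonzero rows. Both $\mathbf\Sigma$ and $\hat{\mathbf\Sigma}$ satisfy (C2), so

$$\|\mathbf B\|_F^2=\langle\mathbf B,\mathbf D\rangle\le2A\big(\|\mathbf B\|_F\sqrt{r/n}+br/n\big)\le\tfrac12\|\mathbf B\|_F^2+2A(A+b)r/n.$$

Thus $\|\mathbf B\|_F^2\le Hr/(2n)$. Since $h\le\|\mathbf B\|_F^2/t_*^2$, we have $r\le vL+n\|\mathbf B\|_F^2/H$. It follows that $\|\mathbf B\|_F^2\le HvL/n$.

Every principal submatrix of $\mathbf B$ is again a piece of spectral norm at most $b$, so it obeys the same inequality. Lemma 2 therefore gives

$$\||\mathbf B|\|_w\le4\sqrt H\alpha_w\qquad\text{for all }w.\tag{9}$$

In particular $\|\mathbf B\|_2\le4\sqrt H$, because $\alpha_2\le1$. Adding one symmetric pair of entries to $\mathbf B$ then gives a piece of spectral norm at most $4\sqrt H+2/\varepsilon_0\le b$. By induction from the zero matrix, (9) holds for every piece, including $\mathbf D^{\rm big}$.

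**Step 2: small errors.** The column constraint gives

$$\|\mathbf D^{\rm small}\|_1\le2Rt_*^{1-q}\le CR(\ell_1/n)^{(1-q)/2}.\tag{10}$$

Since $\ell_1\le L$, this proves $\|\mathbf D\|_w\le C\alpha_w$ for $w\in\{1,\infty\}$.

Now let $x,y\in[-1,1]^p$ have at most $u$ and $v$ nonzero entries, where $1\le u\le v\le2m$. We claim that

$$|x^\top\mathbf Dy|\le Cu\beta\sqrt{1+\log(v/u)}+|x|^\top|\mathbf D^{\rm big}||y|.\tag{11}$$

With $\lambda=\ell+\log(v/u)$, we have $R(\lambda/n)^{(1-q)/2}\le\beta\sqrt{1+\log(v/u)}$. If $e^\lambda\le s/L$, then (11) follows from (C3) applied to $\mathbf\Sigma$ and $\hat{\mathbf\Sigma}$. Otherwise

$$e^{\ell_1}=e+(mL/s^2)(s/L)^2\le e^{\ell+2\lambda}\le e^{3\lambda}.$$

Then $\ell_1\le3\lambda$, and (11) follows from (10).

**Step 3: summation over scales.** Let $1<w<\infty$, and let $x,y$ be supported on $J$ with $\|x\|_{w'}=\|y\|_w=1$. For $i\ge0$, let $x^{(i)}$ keep the entries of $x$ whose rank, in decreasing absolute value, lies in $[2^i,2^{i+1})$. Define $y^{(j)}$ in the same way, and put

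$$\xi_i=2^{i/w'}\|x^{(i)}\|_\infty,\qquad \zeta_j=2^{j/w}\|y^{(j)}\|_\infty.$$

Monotonicity of the ranked entries gives $\sum_i\xi_i^{w'}\le2$ and $\sum_j\zeta_j^w\le2$. Apply (11) to each rescaled pair $(x^{(i)},y^{(j)})$, exchanging their roles when $i>j$. This gives

$$|x^\top\mathbf Dy|\le C\beta\sum_{i,j}\xi_i\zeta_j\,2^{-|i-j|/\max\{w,w'\}}\sqrt{1+|i-j|}+\||\mathbf D^{\rm big}|\|_w.$$

By Hölder's inequality, the sum of $\xi_i\zeta_j$ over the pairs with a given difference $i-j$ is at most $2$. The remaining series converges, so $\|\mathbf D\|_w\le C_w\phi_w$. This proves the first bound.

For the second bound, let $J$ be the union of the sets attaining $\delta(\mathbf\Sigma)$ and $\delta(\hat{\mathbf\Sigma})$. The off-diagonal entries of $\hat{\mathbf\Sigma}-\mathbf\Sigma$ outside $J\times J$ form a symmetric matrix. Its $w$-norm is at most its 1-norm, which is at most $\delta(\mathbf\Sigma)+\delta(\hat{\mathbf\Sigma})\le2\delta(\mathbf\Sigma)$. ∎

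### A.3. Proof of Theorem 2

**Lemma 3** *Let Assumptions 1 and 2 hold. Suppose that real numbers $a>0$ and $1\le k\le d\le m$ satisfy*

$$da^q\le R,\qquad a^2dk\le1,\qquad na^2\le\max\Big\{\frac Lk,\ \log\Big(1+\frac{mL}{dk}\Big)\Big\}.$$

*Then, for $1\le w\le2$ and every estimator $\tilde{\mathbf\Sigma}$,*

$$\sup_{\mathbf\Sigma\in\mathcal C}\Pr\big(\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_w\ge ad^{1/w}k^{1-1/w}/384\big)\ge1-2p^{-1/8}.$$

*Proof.* Let $G=\lfloor(m+1)/3\rfloor$, so that $m/4\le G\le m/2$. Replace $k$, $d$ and $a$ by $\min\{\lfloor k\rfloor,G\}$, $\min\{\lfloor d\rfloor,G\}$ and $a/6$. This reduces $ad^{1/w}k^{1-1/w}$ by a factor of at most $24$. Now $1\le k\le d\le G$ are integers, and

$$da^q\le R,\qquad a^2dk\le\frac1{36},\qquad 36na^2\le\max\Big\{\frac Lk,\ \log\Big(1+\frac{mL}{dk}\Big)\Big\}.\tag{12}$$

**The prior.** Put $N=\lceil Gk/d\rceil$, so that $k\le N\le G$. Take disjoint sets $J_1,\dots,J_G$ of $K=\lceil\sqrt p\rceil$ indices each. At least $\sqrt p$ indices remain, and among them we take a set $\mathcal A$ of size $2N-1$.

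Draw $j_g$ uniformly from $J_g$, independently over $g$. Independently, draw $(U_1,\dots,U_G)$ uniformly among the tuples of $k$-subsets of $\mathcal A$ that cover no index more than $d$ times.

Any $G-1$ or fewer such subsets saturate at most $(G-1)k/d<N$ indices, and so leave at least $N$ available. Hence admissible tuples exist. Moreover, given the other subsets, $U_g$ is a uniform $k$-subset of a set of at least $N$ indices. Define

$$\mathbf\Sigma=\mathbf I+a\sum_{g=1}^G\big(1_{U_g}e_{j_g}^\top+e_{j_g}1_{U_g}^\top\big).$$

Its block has at most $3G-1\le m$ indices. Each column has at most $d$ nonzero off-diagonal entries, and $\|\mathbf\Sigma-\mathbf I\|_2\le a\sqrt{dk}\le1/6$. Thus $\mathbf\Sigma\in\mathcal C$.

**No $j_g$ can be located.** Fix $g$ and condition on all $(j_{g'},U_{g'})$ with $g'\ne g$. Let $\mathbf\Sigma_0$ be $\mathbf\Sigma$ without its $g$th summand, and let $P_0$ be the corresponding law of the sample. Let $P_j$ be the law of the sample given $j_g=j$, averaged over $U_g$.

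With $\mathbf B_0=(\mathbf\Sigma_0)_{\mathcal A\mathcal A^c}$, the Schur complement formula gives

$$\mathbf Q:=(\mathbf\Sigma_0^{-1})_{\mathcal A\mathcal A}=\sum_{i\ge0}(\mathbf B_0\mathbf B_0^\top)^i.$$

The row sums of $\mathbf B_0\mathbf B_0^\top$ are at most $a^2dk\le1/4$. Therefore $\mathbf Q$ is symmetric and entrywise nonnegative, with row sums at most $4/3$.

Let $f_0,f_1,f_2$ be centered Gaussian densities with covariances $\mathbf\Sigma_0$, $\mathbf\Sigma_0+\mathbf\Delta_1$ and $\mathbf\Sigma_0+\mathbf\Delta_2$, where $\|\mathbf\Delta_i\|_2<\sigma_p(\mathbf\Sigma_0)$. Direct integration gives

$$\int f_1f_2/f_0=\det(\mathbf I-\mathbf\Sigma_0^{-1}\mathbf\Delta_1\mathbf\Sigma_0^{-1}\mathbf\Delta_2)^{-1/2}.$$

Take for $\mathbf\Delta_1,\mathbf\Delta_2$ the summands given by $(j,U)$ and $(j,U')$. Since $\mathbf\Sigma_0e_j=e_j$, the matrix product has the eigenvalue $a^21_U^\top\mathbf Q1_{U'}$ twice, and its other eigenvalues vanish. Hence, for independent copies $U,U'$ of $U_g$,

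$$\chi:=\int\frac{(dP_j)^2}{dP_0}=\mathrm E\big(1-a^21_U^\top\mathbf Q1_{U'}\big)^{-n}\le\mathrm E\exp\Big(2na^2\sum_{i\in U}z_i\Big),\qquad z=\tfrac34\mathbf Q1_{U'}.$$

Here we used $-\log(1-x)\le3x/2$ on $[0,1/3]$. The entries of $z$ lie in $[0,1]$ and sum to at most $k$.

The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Given $U'$, the last expectation is therefore at most $\{1+(k/N)(e^{2na^2}-1)\}^k$. It is also at most $e^{2na^2k}$. Since $k^2/N\le4dk/m$,

$$\log\chi\le\min\Big\{2na^2k,\ \frac{4dk}m\big(e^{2na^2}-1\big)\Big\}\le\frac L4,$$

where the last step uses (12) and $(1+x)^{1/18}-1\le x/18$.

For any guess $\tilde j_g\in J_g$, two applications of Cauchy–Schwarz give

$$\frac1K\sum_{j\in J_g}P_j(\tilde j_g=j)\le\frac{p^{1/8}}K\sum_{j\in J_g}P_0(\tilde j_g=j)^{1/2}\le p^{1/8}K^{-1/2}\le p^{-1/8}.$$

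Averaging over the conditioning, each guess is correct with probability at most $p^{-1/8}$. By Markov's inequality, at least $G/2$ guesses are wrong with probability at least $1-2p^{-1/8}$.

**From location errors to loss.** On $J_g$, the vector $\mathbf\Sigma1_{\mathcal A}$ equals $ak$ at $j_g$ and zero elsewhere. Let $\tilde j_g$ maximize $(\tilde{\mathbf\Sigma}1_{\mathcal A})_j$ over $J_g$. If $\tilde j_g\ne j_g$, then $(\tilde{\mathbf\Sigma}-\mathbf\Sigma)1_{\mathcal A}$ has an entry in $J_g$ of absolute value at least $ak/2$. Since $\#\mathcal A\le4Gk/d$, on the preceding event

$$\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_w\ge\frac{ak}2\Big(\frac{G/2}{\#\mathcal A}\Big)^{1/w}\ge\frac{ad^{1/w}k^{1-1/w}}{16}.$$

The supremum over $\mathcal C$ dominates the prior average, which proves the lemma. ∎

*Proof of Theorem 2.* Since $\|\mathbf B\|_w=\|\mathbf B^\top\|_{w'}$ and $\phi_w=\phi_{w'}$, we may assume $w\le2$. We apply Lemma 3 with three choices of parameters.

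(i) Let $k=d=d_0^{2/(2-q)}=n\alpha_2^2/L$ and $a=\sqrt{L/(nk)}$. By (3) and Assumption 3, $1\le d\le m$. Also $da^q=R$, $ad=\alpha_2\le1$ and $na^2=L/k$. The resulting bound is $\alpha_2/384$, which equals $\alpha_w/384$ for $2-q\le w\le2$.

(ii) Let $k=1$, $d=d_0$ and $a=\sqrt{L/n}$. Then $da^q=R$ and $na^2=L/k$. Since $d\le n\alpha_2^2/L$, we have $d\le m$ and $a^2d\le1$. The resulting bound is $\alpha_w/384$ for $w\le2-q$.

(iii) It remains to treat $\beta\ge\alpha_w$, in which case $\beta\ge\alpha_2$. Let $k=d=s\ell^{-q/2}$ and $a=\sqrt{\ell/(2n)}$. Then $da^q=2^{-q/2}R$ and $ad=\beta/\sqrt2\le1$.

The identity $(\beta/\alpha_2)^{2-q}=(d\ell/L)^{1-q}$ shows that $d\ge L/\ell\ge1$. Also $dL\le d^2\ell=n\beta^2\le mL$, so $d\le m$. By (4), $x=mL/s^2\ge1$, and hence $e+x\le(1+x)^2$. Since $d\le s$,

$$na^2=\ell/2\le\log(1+mL/s^2)\le\log(1+mL/d^2).$$

The resulting bound is $\beta/(384\sqrt2)\ge\beta/600$. ∎

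### A.4. Proof of Theorem 3

We first treat $\mathbf\Sigma$. Let $\tau=\min\{1,\sqrt{mL/n}\}$. If $\phi_2\le\tau$, Theorems 1 and 2 apply. Suppose therefore that $\phi_2>\tau$, so that $\phi=\tau$.

For the lower bound, regard $\phi_2$ as a continuous function of $R$. At $R=(L/n)^{q/2}$ it equals $\sqrt{L/n}\le\tau$. It therefore equals $\tau$ at some admissible $R'\le R$. Apply Theorem 2 to the subclass with radius $R'$.

For the upper bound, the estimator $\mathbf I$ suffices if $mL>n$. If $mL\le n$, apply (5) with $\mathbf B=xx^\top$ and $z=6mL$, where $x$ ranges over $1/4$-nets of the unit spheres supported on $2m$ coordinates. These nets have at most $(9p)^{2m}$ points in total. Thus, with probability at least $1-p^{-2}$,

$$\max_{\#J\le2m}\|\mathbf W_{JJ}\|_2\le C\sqrt{mL/n}.$$

Let $\hat{\mathbf\Gamma}$ minimize $\max_{\#J\le2m}\|(\mathbf S-\mathbf\Gamma)_{JJ}\|_2$ over $\mathbf\Gamma\in\mathcal C$. The matrix $\hat{\mathbf\Gamma}-\mathbf\Sigma$ is diagonal outside one block of size at most $2m$. The triangle inequality bounds its spectral norm by $2C\sqrt{mL/n}$.

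Finally, for $\mathbf\Gamma,\mathbf\Sigma\in\mathcal U$,

$$\varepsilon_0^2\|\mathbf\Gamma-\mathbf\Sigma\|_2\le\|\mathbf\Gamma^{-1}-\mathbf\Sigma^{-1}\|_2\le\varepsilon_0^{-2}\|\mathbf\Gamma-\mathbf\Sigma\|_2.$$

All our estimators lie in $\mathcal U$, so their inverses attain the upper bound for $\mathbf\Theta$. Conversely, given $\tilde{\mathbf\Theta}$, choose $\tilde{\mathbf\Sigma}\in\mathcal C$ whose inverse is closest to it. Then $\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_2\le2\varepsilon_0^{-2}\|\tilde{\mathbf\Theta}-\mathbf\Theta\|_2$, which transfers the lower bound. ∎

### A.5. Proof of Corollary 1

(a) Here $mL\asymp n$, $\ell\asymp\log n$ and $\phi_2\to0$. Assumptions 2 and 3 hold for large $n$, and Theorem 3 gives the claim.

(b) Use construction (i) or (iii) with $R/2$ and $\lfloor m/2\rfloor$, which changes $\phi_2$ only by a constant factor. Give each index of $\mathcal A$ its own fixed partner among the unused indices, with covariance $1/4$.

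The resulting matrices lie in $\mathcal C$, and their eigenvalues are within $1/4+1/6$ of $1$. The row sums of $\mathbf B_0\mathbf B_0^\top$ are now at most $1/36+1/16<1/4$, so the proof of Lemma 3 is unchanged. The columns of $\mathcal A$ and of the partners have $\ell_q$ sums at least $1/4$. Each hidden column has $\ell_q$ sum $ka^q\ge2^{-q/2}(R/2)/24\ge1/34$. The bound passes to $\mathbf\Theta$ as in A.4.

(c) Let $a=\sqrt{L/n}$ and $k=\lfloor d_0\rfloor$. Take $\mathbf\Sigma$ with unit diagonal and a single block $\mathcal M$ of size $k$ whose off-diagonal entries all equal $a$. Since $ka\to0$ and $k\le m$ for large $n$, this matrix eventually lies in $\mathcal C$.

Inside the block, $S_{ij}=a+O_P(n^{-1/2})$ and the threshold is $2a\{1+o_P(1)\}$. Each entry therefore survives with probability $o(1)$, and Cauchy–Schwarz gives $\mathrm E|\tilde\Sigma_{ij}|=o(a)$ uniformly over the block. As $k\to\infty$, Markov's inequality yields

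$$\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_2\ge k^{-1}1_{\mathcal M}^\top(\mathbf\Sigma-\tilde{\mathbf\Sigma})1_{\mathcal M}=\{1-o_P(1)\}ka=\{1-o_P(1)\}R(L/n)^{(1-q)/2}.\qquad∎$$
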